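\documentclass{article}

\usepackage{a4wide}
\usepackage{amsthm,amsfonts,amssymb,amsmath,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Singular Sets of Minimizers for Autonomous\\
Variational Problems with Time Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

% ------------------------

\begin{abstract}
Noether's theorem with time delay has been formulated for Lipschitz extremals.
We determine where an absolutely continuous minimizer can leave that class.
We consider first-order problems on $[0,T]$ with one delay $\tau$, a smooth
history, and a smooth autonomous Lagrangian that is convex in the two velocities
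and strongly convex and coercive in the current one. A set $E\subset(0,T)$
containing no multiple of $\tau$ is the singular set of a minimizer of such a
problem if and only if it is compact, has measure zero, and contains $t \bmod \tau$
whenever it contains $t$. Thus a singularity can reappear after any number of
regular delay intervals. For Lagrangians without delayed velocity, the last
condition is replaced by a stronger one: $t-\tau\in E$ whenever $t\in E$ and
$t>\tau$. All the examples are scalar, and they violate the integrated
Euler--Lagrange equation near every point of $E$.
\end{abstract}

% ------------------------

\section{Introduction}

In 1985, Clarke and Vinter proved that the minimizers of a regular autonomous
problem of the calculus of variations are Lipschitz \cite{CV}. Behind this fact
stands Noether's law for time translations: the energy is constant, and it
bounds the velocity. For nonautonomous problems one only has Tonelli's theorem,
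by which a minimizer is locally Lipschitz outside a closed null set. Ball and
Mizel showed that this singular set may be nonempty and that the integrated
Euler--Lagrange equation may fail on it \cite{BM}. Davie showed that every
closed null set occurs \cite{Davie}; see also \cite{CKOPW,Gr1}.

For problems with time delay, the Euler--Lagrange equations can be found in
\cite{Hughes}, and Noether's theorem was studied in \cite{FT,SMT,DKM}.
Frederico, Odzijewicz and Torres \cite{FOT} carried the subject to Lipschitz
functions, which they describe as the largest class where the Euler--Lagrange
equations can be derived. The direct method, however, only gives absolutely
continuous minimizers. One may therefore ask how much of the theory of \cite{FOT}
survives for them when the problem is invariant under time translations.
Such a problem lies between the two classical cases. During the first delay
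interval the prescribed history can serve as a clock, so singularities are to be
expected there. Afterwards the Lagrangian sees only the unknown function.

Here we describe all the singular sets that can occur, among the subsets of
$(0,T)$ that avoid the multiples of the delay $\tau$. We treat first-order
problems that are smooth, autonomous and regular in the sense of
Definition~\ref{def:reg}. Besides being compact and null, the set must satisfy
exactly one condition:
\begin{itemize}
\item if the Lagrangian does not contain $\dot q(t-\tau)$, a singularity
at $t>\tau$ requires one at $t-\tau$;
\item for the general Lagrangian of \cite{FOT}, a singularity at $t$
requires one at $t \bmod \tau$, and at no other time.
\end{itemize}
The main work is the construction for the second case, in which an infinite
amount of energy passes through any number of delay intervals where the
minimizer is Lipschitz. We are not aware of an earlier description of the
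singular sets in either case.

Several of our tools are borrowed. The reduction to a problem without delay is
due to Guinn \cite{Guinn}, and our inner variations are those of \cite{AAB}.
The first construction is a barrier argument in the tradition of
\cite{Mania,BM,Davie}. Both constructions make the Lagrangian smooth by
switching its irregular terms on only at high speed, as in \cite{CKOPW}.
That a bounded irregular potential can sustain a slowly varying singularity of
the derivative was shown, without delay and for continuous Lagrangians, in
\cite{GP,Gr2}. Our task is to imitate such a time-dependent potential when
time is not available.

Section~\ref{sec:prelim} states the problem and recalls the facts that we need.
In Section~\ref{sec:ret} we construct singular minimizers without using the
delayed velocity (Theorem~\ref{thm:ret}). In Section~\ref{sec:DBR} we prove a
DuBois--Reymond condition for absolutely continuous minimizers
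(Theorem~\ref{thm:DBR}) and deduce the first characterization
(Theorem~\ref{thm:char1}). The second one (Theorem~\ref{thm:char2}) is proved
in Section~\ref{sec:neutral}.

% ------------------------

\section{Preliminaries}
\label{sec:prelim}

We rescale time so that $\tau=1$, fix $T>1$, and put $N=\lceil T\rceil$.
The fractional part of $t$ is denoted by $\{t\}$. The problem is to minimize
\begin{equation}
\label{eq:J}
J[q]=\int_0^T L[q](t)\,dt,
\qquad [q](t)=\bigl(q(t),\dot q(t),q(t-1),\dot q(t-1)\bigr),
\end{equation}
among the absolutely continuous functions $q:[-1,T]\to\R^n$ such that
\begin{equation}
\label{eq:bc}
q=\delta \ \text{ on } [-1,0], \qquad q(T)=q_T .
\end{equation}
The arguments of $L$ are called $(x,v,y,w)$.

\begin{definition}[Regular problem]
\label{def:reg}
Problem \eqref{eq:J}--\eqref{eq:bc} is regular if $L\in C^\infty(\R^{4n})$,
$\delta\in C^\infty([-1,0];\R^n)$, and, for some $c>0$, the function $L-c|v|^2$
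is bounded below and convex in $(v,w)$.
\end{definition}

By the direct method, a regular problem has minimizers, and they belong to $W^{1,2}$.

\begin{definition}[Singular set]
The singular set $\Sigma(q)$ consists of the points of $[0,T]$ having no
neighborhood in $[0,T]$ on which $q$ is Lipschitz.
\end{definition}

The two conditions on a set $E\subset(0,T)\setminus\Z$ announced above are
\begin{gather}
t\in E,\ t>1 \quad\Longrightarrow\quad t-1\in E, \label{eq:back}\\
t\in E \quad\Longrightarrow\quad \{t\}\in E. \label{eq:frac}
\end{gather}

Terms evaluated at a time larger than $T$ are read as zero. The momentum,
the energy and the summed energy of $q$ are
$$
p(t)=L_v[q](t)+L_w[q](t+1),\qquad
H(t)=\dot q(t)\cdot p(t)-L[q](t),\qquad
\mathcal H(t)=\sum_{k\ge0}H(t+k).
$$
The integrated Euler--Lagrange equation says that $p$ is a primitive of
$L_x[q](t)+L_y[q](t+1)$. In particular, it fails on any compact interval where
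$p$ is essentially unbounded.

\begin{remark}
Up to its sign, $H$ is the quantity that \cite{FOT} associates with time
translations. Along a piecewise $C^2$ extremal one has $\dot H(t)=X(t+1)-X(t)$, where
\begin{equation}
\label{eq:X}
X(t)=L_y[q](t)\cdot\dot q(t-1)+L_w[q](t)\cdot\ddot q(t-1).
\end{equation}
So $H$ itself is constant only under an additional hypothesis; compare
\cite[Remark~2]{SMT} and \cite{DKM}. We work with $\mathcal H$, in which these
terms telescope, and do not use the DuBois--Reymond conditions stated in \cite{FT,FOT}.
\end{remark}

We recall the reduction of \cite{Guinn}. Call a compact interval $I\subset[0,T]$
\emph{basic} if its interior misses $\Z\cup(T+\Z)$. Let $I,I+1,\dots,I+\nu$ be
its forward translates contained in $[0,T]$, and put $Q_k(t)=q(t+k)$ for $t\in I$.
Changing $q$ inside these intervals changes the integrand of \eqref{eq:J} only on
them. Hence, if $q$ is a minimizer, $Q=(Q_0,\dots,Q_\nu)$ minimizes
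$\int_I\Lambda(t,Q,\dot Q)\,dt$ for its own endpoint values, where
\begin{equation}
\label{eq:red}
\Lambda(t,Q,V)=L\bigl(Q_0,V_0,q(t-1),\dot q(t-1)\bigr)
+\sum_{k=1}^{\nu}L(Q_k,V_k,Q_{k-1},V_{k-1}).
\end{equation}
For a regular problem, $\Lambda-c|V|^2$ is bounded below and convex in $V$.
Since $\Lambda_{V_k}=p(t+k)$ along $Q$, convexity gives
\begin{equation}
\label{eq:coerc}
\mathcal H(t)=\dot Q\cdot\Lambda_V-\Lambda\ \ge\ c|\dot Q(t)|^2-\Lambda(t,Q(t),0).
\end{equation}

\begin{theorem}[Tonelli's partial regularity theorem, vector form \cite{CV}]
\label{thm:Tonelli}
Let $\Lambda(t,Q,V)$ be of class $C^\infty$ on $I\times\R^d\times\R^d$, with
$\Lambda-c|V|^2$ bounded below and convex in $V$ for some $c>0$. Then every
absolutely continuous minimizer with fixed endpoints is locally Lipschitz on a
relatively open subset of $I$ of full measure.
\end{theorem}

If $I\subset[0,1]$, the Lagrangian \eqref{eq:red} is smooth, because $q(t-1)=\delta(t-1)$.
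The translates of at most two such basic intervals cover $[0,T]$, and we obtain the following.

\begin{corollary}
\label{cor:null}
The singular set of a minimizer of a regular problem is compact and null.
\end{corollary}

% ------------------------

\section{Minimizers of autonomous problems with time delay may fail to be Lipschitz}
\label{sec:ret}

\begin{theorem}[Prescribed singular sets without delayed velocity]
\label{thm:ret}
Let $E\subset(0,T)\setminus\Z$ be a compact null set satisfying \eqref{eq:back}.
There is a regular problem with $n=1$, $L=L(x,v,y)$ and $\delta(t)=t$ such that
every minimizer $q$ has $\Sigma(q)=E$, with momentum essentially unbounded near
each point of $E$. Moreover, $J>\min J+1$ at every admissible function
that is Lipschitz near some point of $E$.
\end{theorem}

\begin{proof}
If $E=\emptyset$, take $L=v^2$. Otherwise put $d(t)=\dist(t,E)$,
$d_0=\dist(E,\Z\cup\{T\})$, and $c_j=4^{j-N-1}$ for $0\le j\le N$.

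\emph{The Lagrangian.}
By adding to $1$ a series of bump functions, we find a locally square integrable
$\bar v\ge1$ that is smooth off $E$, tends to $+\infty$ at $E$, and equals $1$
outside $(0,T)$. Let $\bar q(t)=\int_0^t\bar v$, $q_T=\bar q(T)$, $K=\bar q(E)$
and $\phi=\bar q^{\,-1}$. Then $\phi\in C^1(\R)$ is smooth off $K$, and $\phi'=0$
on $K$. Set $\rho(x,y)=\phi(y)+1-\phi(x)$, and choose smooth nonnegative
functions $U$, $A$, $g$ as follows.
\begin{itemize}
\item $U$ is defined on $\R^2$ and vanishes exactly on the closed set $\{\rho=0\}$.
\item $A$ is defined on $(\R\setminus K)\times\R$. It vanishes where $\rho=0$,
and $A\ge1/|\rho|$ where $|\rho|\ge c_0\,d(\phi(x))/6$. These two sets are
disjoint and relatively closed, so a partition of unity provides $A$.
\item $g$ is convex on $\R$, with $g(r)=0$ for $r\le1/4$ and $g(r)=r-1/2$ for $r\ge3/4$.
\end{itemize}
For a large constant $\lambda$, let
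$$
L(x,v,y)=v^2+\lambda U(x,y)+\lambda A(x,y)\,g\bigl(\phi'(x)v\bigr),
$$
the last term being zero for $x\in K$. That term vanishes near every point with
$x\in K$, so $L$ is smooth and the problem is regular. The number
$J[\bar q]=\int_0^T\bar v^2$ does not depend on $\lambda$.

Let $q$ be admissible with $J[q]\le J[\bar q]+1$. Put $\sigma=\phi\circ q$ and
$\Delta(t)=t-\sigma(t)$. Along $q$ we have $\rho=\Delta(t)-\Delta(t-1)$.
These functions $q$ are equicontinuous, uniformly in $\lambda$. Any uniform
limit of them as $\lambda\to\infty$ has $\rho\equiv0$, hence $\Delta\equiv0$.
We may therefore fix $\lambda$ so large that all of them satisfy
\begin{equation}
\label{eq:small}
\|\Delta\|_\infty<\frac{c_0d_0}{4},\qquad
\int_0^T\alpha\,dt\le\log\frac43,\quad
\text{where }\alpha(t)=2A\bigl(q(t),q(t-1)\bigr)g(\dot\sigma(t)).
\end{equation}

\emph{A barrier.}
We claim that $|\Delta|\le c_jd$ on $[j-1,j]\cap[-1,T]$. This is clear for $j=0$.
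Assume it for $j-1$, and suppose that $|\Delta(t_0)|>c_jd(t_0)$ at a point
$t_0\in[j-1,j]$. By \eqref{eq:small}, $d(t_0)<d_0/4$. Thus every $t$ with
$|t-t_0|\le d_0/4$ lies in $(j-1,j)\cap(0,T)$, together with its nearest point
of $E$. For $j\ge2$, condition \eqref{eq:back} gives $d(t-1)\le d(t)$. So, for all $j\ge1$,
$$
|\Delta(t-1)|\le\tfrac14c_jd(t)\qquad\text{if }|t-t_0|\le d_0/4 .
$$
Suppose that $a=\Delta(t_0)>0$. Let $[t_0,t_1]$ be the largest initial subinterval of
$[t_0,t_0+d_0/4]$ on which $\Delta(t)\ge\frac a2+\frac14(t-t_0)$. There
$c_jd(t)\le a+c_j(t-t_0)\le2\Delta(t)$. Consequently,
$$
\tfrac12\Delta\le\rho\le2\Delta,\qquad
d(\sigma(t))\le d(t)+\Delta\le3\Delta/c_0\le6\rho/c_0 .
$$
It follows that $A\ge1/(2\Delta)$ when $q(t)\notin K$, while $\dot\sigma=0$
almost everywhere on $\{q\in K\}$. In both cases
$$
\dot\Delta=1-\dot\sigma\ge\tfrac12-g(\dot\sigma)\ge\tfrac12-\alpha\Delta .
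$$
Gronwall's inequality yields $\Delta(t)\ge\frac34\bigl(a+\frac12(t-t_0)\bigr)$ on
$[t_0,t_1]$. Hence $t_1=t_0+d_0/4$ and $\Delta(t_1)\ge d_0/16$, contrary to
\eqref{eq:small}. If $a<0$, the same argument applies to $-\Delta(t_0-r)$,
$r\ge0$, whose derivative is again $1-\dot\sigma$. The claim follows,
and so $|\Delta|\le d/4$ on $[0,T]$.

\emph{Conclusion.}
If $s\in E$, then $\sigma(s)=s$ and $\sigma(s+h)\ge s+3h/4$ for small $h>0$.
The right derivative of $q$ at $s$ is therefore $+\infty$. This proves the last
assertion of the theorem. For a minimizer it also gives $E\subset\Sigma(q)$ and,
since $p\ge2\dot q$, the assertion on the momentum.

Finally, let $q$ be a minimizer and $s\in[0,T]\setminus E$. Then $s+1\notin E$,
by \eqref{eq:back}. Since $|\Delta|\le d/4$, near the times $s$ and $s+1$ the values of $q$
stay in a compact subset of $\R\setminus K$. Near such values, for bounded $y$,
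we have $|L_x|+|L_y|\le C(1+|v|)$ and $|L_v-2v|\le C$. We may thus differentiate
$J$ along smooth variations supported near $s$, and the integrated
Euler--Lagrange equation holds there. Hence $p$ and $\dot q$ are bounded near $s$.
\end{proof}

% ------------------------

\section{A DuBois--Reymond condition with time delay for absolutely continuous minimizers}
\label{sec:DBR}

The next theorem assumes the Lipschitz property on a single interval
and obtains it on all the later translates.

\begin{theorem}[Summed DuBois--Reymond condition]
\label{thm:DBR}
Let $q$ be a minimizer of a regular problem, and let $q$ be Lipschitz on a basic
interval $I=[a,b]$. Assume that $I\subset[0,1]$, or that $L$ does not depend on $w$.
Then, with $X$ as in \eqref{eq:X},
\begin{equation}
\label{eq:DBR}
\mathcal H(t)+\int_a^tX(r)\,dr=\text{constant}\qquad\text{for almost all }t\in I,
\end{equation}
and $q$ is Lipschitz on every interval $I+k\subset[0,T]$, $k=1,2,\dots$
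\end{theorem}

\begin{proof}
The Lagrangian \eqref{eq:red} depends on $t$ through an absolutely continuous
function $z$. In the first case $z(t)=(\delta(t-1),\dot\delta(t-1))$, and in the
second $z(t)=q(t-1)$. We write it as $\Lambda(z(t),Q,V)$. The derivative
$\Lambda_z$ depends only on $(z,Q_0,V_0)$, and $X=\Lambda_z\cdot\dot z$ along $Q$.

Fix $R>0$. Let $\zeta$ be Lipschitz on $I$, with $\zeta(a)=\zeta(b)=0$ and
$\dot\zeta=0$ almost everywhere on $\{|\dot Q|>R\}$. For small $|\epsilon|$,
compose $Q$ with the inverse of $t\mapsto t+\epsilon\zeta(t)$. The resulting
competitor has action
$$
\int_I\Lambda\Bigl(z(t+\epsilon\zeta),\,Q,\,
\frac{\dot Q}{1+\epsilon\dot\zeta}\Bigr)(1+\epsilon\dot\zeta)\,dt .
$$
The velocity is altered only where it is bounded. The relevant values of
$\Lambda_z$ are uniformly bounded, because $\dot Q_0$ is bounded. Moreover,
$$
\frac{z(t+\epsilon\zeta)-z(t)}{\epsilon}
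=\zeta\int_0^1\dot z(t+r\epsilon\zeta)\,dr\longrightarrow\zeta\dot z
\quad\text{in }L^1(I),
$$
as one sees by approximating $\dot z$ with continuous functions. We can therefore
differentiate at $\epsilon=0$, and we find
$$
0=\int_I\bigl(X\zeta-\mathcal H\dot\zeta\bigr)\,dt
=-\int_I\Bigl(\mathcal H+\int_a^tX\Bigr)\dot\zeta\,dt .
$$
So the left-hand side of \eqref{eq:DBR} is almost everywhere constant on
$\{|\dot Q|\le R\}$. Letting $R\to\infty$ gives \eqref{eq:DBR}. In particular
$\mathcal H$ is bounded, and so is $\dot Q$ by \eqref{eq:coerc}.
\end{proof}

\begin{corollary}[The first delay interval controls the singular set]
\label{cor:nec}
Let $q$ be a minimizer of a regular problem.
\begin{enumerate}
\item[(i)] If $q$ is Lipschitz on $[0,1]$, then it is Lipschitz on $[0,T]$.
\item[(ii)] If $t\in\Sigma(q)\setminus\Z$, then $\{t\}\in\Sigma(q)$.
\item[(iii)] If $L$ does not depend on $w$, $t\in\Sigma(q)$ and $t>1$, then $t-1\in\Sigma(q)$.
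\end{enumerate}
\end{corollary}

\begin{proof}
For (i), cover $[0,1]$ by at most two basic intervals and use Theorem~\ref{thm:DBR}.
For (ii) and (iii), let $s=\{t\}$ and $s=t-1$, respectively. If
$s\notin\Sigma(q)$, the theorem applies to $[s-h,s]$ and to $[s,s+h]$ for small $h$,
and it gives $t\notin\Sigma(q)$.
\end{proof}

Corollaries~\ref{cor:null} and \ref{cor:nec}, together with
Theorem~\ref{thm:ret}, prove our first characterization.

\begin{theorem}[Singular sets without delayed velocity]
\label{thm:char1}
A set $E\subset(0,T)\setminus\Z$ is the singular set of a minimizer of some regular
problem with $L=L(x,v,y)$ if and only if it is compact, null, and satisfies \eqref{eq:back}.
\end{theorem}

% ------------------------

\section{Singular sets for problems with delayed velocity}
\label{sec:neutral}

We now show that, for general Lagrangians, Corollary~\ref{cor:nec}(ii) is the
only relation between the singularities at different times.

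\begin{theorem}[Singular sets with delayed velocity]
\label{thm:char2}
A set $E\subset(0,T)\setminus\Z$ is the singular set of a minimizer of some regular
problem if and only if it is compact, null, and satisfies \eqref{eq:frac}.
In that case the problem can be chosen so that:
\begin{enumerate}
\item[(i)] $n=1$ and $\delta(t)=2t$;
\item[(ii)] the eigenvalues of the Hessian of $L$ in $(v,w)$ lie between two positive constants;
\item[(iii)] the minimizer is unique, and its momentum is essentially unbounded near each point of $E$.
\end{enumerate}
\end{theorem}

\begin{example}
Let $T=100$. There is a regular scalar problem whose minimizer is singular
exactly at $1/2$ and $199/2$. No such problem exists with $L$ independent of $w$.
No minimizer of a regular problem is singular only at $199/2$.
\end{example}

Necessity is contained in Corollaries~\ref{cor:null} and \ref{cor:nec}.
For $E=\emptyset$, take $L=(v-2)^2+(w-2)^2$ and $q_T=2T$. From now on
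$E\neq\emptyset$ is compact, null, and satisfies \eqref{eq:frac}. We put
$d_0=\dist(E,\Z\cup\{T\})\le1/2$.

The plan is as follows. The momentum will climb to infinity by small steps, each
taken in a short time interval called a zone. In the first delay interval,
where the clock can be read, a bounded signal is put into the velocity. The
coupling between $v$ and $w$ passes it on to all later delay intervals. A term
depending on the current position and on the delayed velocity draws from this
signal the work needed for one step. Each signal also carries a label, an
oscillation with its own frequency, so that a competitor cannot cross one zone
with the signal meant for another.

We use the function $\theta(r)=r^2/(1+r^2)$. Both $\theta$ and $\sqrt\theta$
are $1$-Lipschitz, whence
\begin{equation}
\label{eq:theta}
\theta(r+r')\le2\theta(r)+2r'^2 .
\end{equation}

% ------------------------

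\subsection{Construction of the minimizer}

Let
$$
L_0(v,w)=M(v-2)^2+M(w-2)^2+\sqrt{1+(v-w)^2}.
$$
The constant $M\ge7$ is fixed first. It has to exceed an absolute constant that
appears in Lemma~\ref{lem:L}, and to be so large that, for $r\ge0$,
\begin{equation}
\label{eq:M}
Mr^2\le(1+2\sqrt T)\,r+12T\quad\Longrightarrow\quad r<d_0/\sqrt T .
\end{equation}

Given $\varphi\in L^2(0,T)$, which we call a \emph{load}, define a velocity
$u=\mathcal V\varphi$ by $u=2$ on $(-1,0)$ and
\begin{equation}
\label{eq:load}
\partial_vL_0\bigl(u(t),u(t-1)\bigr)+\partial_wL_0\bigl(u(t+1),u(t)\bigr)=\varphi(t),
\qquad 0<t<T,
\end{equation}
the second term being absent when $t+1>T$. For fixed $s\in(0,1)$, these equations read
$$
\nabla F\bigl(u(s),\dots,u(s+\nu)\bigr)=\bigl(\varphi(s),\dots,\varphi(s+\nu)\bigr),
\qquad F(V)=L_0(V_0,2)+\sum_{k=1}^\nu L_0(V_k,V_{k-1}).
$$
The function $F$ is strongly convex, so $\nabla F$ is a diffeomorphism with
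Lipschitz inverse. Its Hessian is positive definite and tridiagonal, with negative
entries next to the diagonal. The inverse of such a matrix has positive entries.
Finally, the left-hand side of \eqref{eq:load} differs by at most $2$ from
$4M(u-2)$ or from $2M(u-2)$. We thus have:
\begin{enumerate}
\item[(V1)] each $u(s+k)$ is a smooth function of $(\varphi(s),\dots,\varphi(s+\nu))$,
with positive partial derivatives;
\item[(V2)] $\mathcal V$ is Lipschitz from $L^2$ to $L^2$;
\item[(V3)] if $P\ge0$ and $|\varphi-P|\le2$, then $1+P/(4M)\le u\le3+P$.
\end{enumerate}

\paragraph{Stages, cells and zones.}
We build a load in stages $m=1,2,\dots$, grouped into consecutive blocks
$R=1,2,\dots$ Block $R$ has $n_R$ stages, and in it we write $\varepsilon=1/(3n_R)$.
Here $n_R$ is a multiple of $N$, taken large in terms of $R$, $M$ and $T$ only.
The letters $c$ and $C$ now denote positive constants that depend only on $R$, $M$ and $T$.

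Stage $m$ works in the interval $(k,k+1)$, where $0\le k<N$ and $k\equiv m\pmod N$.
It uses a mesh $h=h_m<d_0/4$. Each interval $[ih,(i+1)h]$, $i\in\Z$, that meets
$E\cap(k,k+1)$ gives a \emph{cell}
$$
D=[(i-1)h,(i+2)h].
$$
Its two \emph{ramps} are its first and last subintervals of length $h/2$. The
cells of the stage lie within $2h$ of $E$, and almost every point belongs to at
most three of them. Their ramps have disjoint interiors.

In the interior of each ramp choose finitely many disjoint compact intervals of
total length $h/4$ that miss the closed null set $(E\cup\{T\})+\Z$. These are the
\emph{zones} of $D$. We take $h_m$ so small that
\begin{enumerate}
\item[(H1)] the cells of stage $m$ miss $B+\Z$ for every zone $B$ of an earlier stage;
\item[(H2)] their union has measure at most $4^{-m}$.
\end{enumerate}
A third smallness condition is imposed after Lemma~\ref{lem:label}.
Note that the sets $B+\Z$, for all zones $B$, are pairwise disjoint.

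Divide each zone $B$ into consecutive intervals $B_1,\dots,B_8$ of length $b=|B|/8$.
Fix a smooth nondecreasing function from $[0,1]$ onto $[0,1]$, constant near the
endpoints and with derivative at least $1$ on $[1/4,3/4]$. Every transition between
two constant values below is an affine copy of this function.

For a cell $D$, let $P_D$ vanish outside $D$ and be locally constant outside
the intervals $B_6$ of its zones. Across each such $B_6$ it rises (left ramp) or
falls (right ramp) by $4\varepsilon|B|/h\le\varepsilon$. Then $0\le P_D\le\varepsilon$,
with $P_D=\varepsilon$ on the middle third of $D$. Put
$$
P=\sum_DP_D .
$$
The sum is locally finite off $E$, and $\|P\|_{L^2}\le1$ by (H2). Each block
contributes a continuous function with values in $[0,1]$ that is at least $1/(3N)$ on
$E$. So $P$ tends to $+\infty$ at $E$. If $B$ is a zone of block $R$, then $P\le R$
on $B+\Z$ by (H1), and $P$ is constant on each $B+j$ with $j\in\Z\setminus\{0\}$.

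\paragraph{Signals.}
Let $B\subset(k,k+1)$ be a zone with $k\ge1$. Let $B^*$ be the interval of length
$b/(20(R+3))$ with the same center as $B_7$. We define two smooth functions
supported in $B$.
\begin{itemize}
\item $\mu_B$ goes from $0$ to a value $a_B\in[-1,1]$ on $B_2$, stays there
on $B_3$, and returns to $0$ on $B_4$.
\item $f_B$ goes from $0$ to $1$ on $B_3$, stays there on $B_4$, and returns to $0$ on $B_5$.
On $B^*$ it equals the \emph{label} $\psi_B(t)\sin\omega_Bt$. Here $\psi_B$ is smooth,
supported in $B^*$, equal to $1$ on the middle half of $B^*$, and $0\le\psi_B\le1$.
\end{itemize}
Elsewhere they vanish. The numbers $a_B$ and $\omega_B$ are chosen below. Set
$\varphi_B(t)=f_B(t+k)-\mu_B(t+1)$, and set $\varphi_B=0$ for zones with $k=0$. Define
\begin{equation}
\label{eq:ref}
\varphi=P+\sum_B\varphi_B,\qquad \bar v=\mathcal V\varphi,\qquad
\bar w(t)=\bar v(t-1),\qquad \bar q(t)=\int_0^t\bar v,
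\end{equation}
with $\bar v=2$ outside $(0,T)$. We take $q_T=\bar q(T)$. Since $|\varphi-P|\le2$, (V3) gives
\begin{equation}
\label{eq:speed}
1+\frac{P}{4M}\le\bar v\le3+P,\qquad\text{and hence}\qquad\Sigma(\bar q)=E .
\end{equation}

The function $\bar q$ is smooth on each zone. On a zone $B$ with $k\ge1$, (V1) shows
that $\bar v$ and $\bar w$ are smooth functions of
$(f_B,\mu_B,P)\in[-1,1]^2\times[0,R]$, with derivatives up to order two bounded
by $C$. Moreover,
\begin{equation}
\label{eq:W}
\bar w=W(f_B,\mu_B,P)\ \text{ on }B,\qquad \partial_1W\ge c .
\end{equation}
By (H1), later stages do not affect these functions. If $P_0$ is the value of $P$ on
$B_1\cup\dots\cup B_5$, an integration by parts gives
$$
\int_B\mu_B\,\dot{\bar w}\,dt=\int_0^{a_B}\bigl(W(1,r,P_0)-W(0,r,P_0)\bigr)\,dr ,
$$
and the last integrand is at least $c$. The number $\int_B\bar v\dot P\,dt$ does
not depend on $a_B$ or on the frequencies, and its modulus is at most $C\varepsilon$. For large $n_R$ we
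can thus choose $a_B$, with $|a_B|\le C\varepsilon$, so that the two integrals add up
to zero. Then there is a smooth $\beta_B$ supported in $B_2\cup\dots\cup B_6$ such that, on $B$,
\begin{equation}
\label{eq:beta}
\dot\beta_B-\mu_B\,\dot{\bar w}=\bar v\,\dot P,\qquad
|\mu_B^{(i)}|+|\beta_B^{(i)}|\le C\varepsilon b^{-i}\quad(i=0,1,2).
\end{equation}

\paragraph{Frequencies.}
Let $v_m$ be the velocity produced by the load of the first $m$ stages, and let
$w_m(t)=v_m(t-1)$. Let $\mathcal S$ be the set of absolutely continuous
$\sigma:[0,T]\to\R$ with $\sigma(0)=0$, $\sigma(T)=T$ and
$\|\dot\sigma\|_{L^2}\le3\sqrt T+2$.

\begin{lemma}[Labels cannot be confused]
\label{lem:label}
There is $c_R>0$, depending only on $R$, $M$ and $T$, such that the frequencies of
any stage $m$ of block $R$ with $k\ge1$ can be chosen with the following property.
If $B$ is a zone of this stage, $\sigma\in\mathcal S$, and $\sigma(t)\notin B^*$
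for all $t\in(B^*+\Z)\cap[0,T]$, then
\begin{equation}
\label{eq:label}
\int_{\{\sigma\in B^*\}}\Bigl[\theta\bigl(w_m(t)-w_m(\sigma(t))\bigr)
+\bigl(|\dot\sigma|-R-4\bigr)_+\Bigr]dt\ \ge\ c_R|B| .
\end{equation}
\end{lemma}

\begin{proof}
Order the finitely many zones of the stage, and suppose that the frequencies
preceding that of $B$ have been fixed. Let $\tilde w(t,\xi)$ be what $w_m(t)$
becomes when the label of $B$ is deleted and the sine in every subsequent label is
replaced by the number $\sin\xi$. This function does not depend on the frequencies
still to be chosen. It is smooth, with bounded derivatives, apart from jumps
at finitely many fixed times.

On the middle half of $B^*$ we have $w_m(s)=Y(\omega_Bs)$, where
$Y(\eta)=W(\sin\eta,0,P|_{B_7})$. Put
$$
\Theta(t,\eta)=\frac1{2\pi}\int_0^{2\pi}\theta\bigl(\tilde w(t,\xi)-Y(\eta)\bigr)\,d\xi,
\qquad
\bar\Theta(t)=\frac1{2\pi}\int_0^{2\pi}\Theta(t,\eta)\,d\eta .
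$$
By \eqref{eq:W}, the mean of $\theta(r-Y(\cdot))$ has a positive lower bound $c'$,
valid for all $r\in\R$ and depending only on $R$, $M$ and $T$. So $\bar\Theta\ge c'$.
The function $\Theta_1=c'\Theta/\bar\Theta$ satisfies $0\le\Theta_1\le\Theta\le1$,
and $\Theta_1=c'+\partial_\eta\Psi$ with $\Psi$ periodic in $\eta$ and piecewise smooth.

Take a smooth $g$, with $0\le g\le1$ and $\int g=|B^*|/4$, supported in the middle
half of $B^*$. Between the jumps,
$$
\partial_\eta\Psi(t,\omega_B\sigma)\,\dot\sigma
=\frac1{\omega_B}\Bigl(\frac d{dt}\Psi(t,\omega_B\sigma)-\partial_t\Psi(t,\omega_B\sigma)\Bigr).
$$
An integration by parts therefore gives, uniformly on $\mathcal S$,
$$
\int_0^Tg(\sigma)\,\Theta_1(t,\omega_B\sigma)\,\dot\sigma\,dt
=\frac{c'|B^*|}{4}+O\Bigl(\frac1{\omega_B}\Bigr).
$$
Since $\dot\sigma\le R+4+(|\dot\sigma|-R-4)_+$, for all large $\omega_B$ we obtain
\begin{equation}
\label{eq:avg}
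\int_0^Tg(\sigma)\,\Theta(t,\omega_B\sigma)\,dt
+\int_{\{\sigma\in B^*\}}\bigl(|\dot\sigma|-R-4\bigr)_+dt\ \ge\ \frac{c'|B^*|}{5(R+4)} .
\end{equation}

Fix such an $\omega_B$. The functions $g(\sigma)$ and $Y(\omega_B\sigma)$,
$\sigma\in\mathcal S$, are equicontinuous. By hypothesis $g(\sigma)=0$ on $B^*+\Z$.
Elsewhere $w_m(t)=\tilde w(t,\xi)$, where $\xi=\omega_{B'}(t-j)$ on a translate $B'+j$
of a subsequent zone, and $\xi$ is arbitrary off these translates. Hence, as the
subsequent frequencies tend to infinity,
$$
\int_0^Tg(\sigma)\,\theta\bigl(w_m(t)-Y(\omega_B\sigma)\bigr)\,dt
$$
tends to the first integral in \eqref{eq:avg}, uniformly in $\sigma$. Once they
exceed a certain bound, the left-hand side of \eqref{eq:label} is at least
$c'|B^*|/(6(R+4))$, which we write as $c_R|B|$. Each frequency is subject to finitely many
lower bounds determined by the preceding ones, so they can be chosen in turn.
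\end{proof}

The load added at a stage is bounded by $3$ and is supported in the integer translates
of its cells. The measure of these translates in $[0,T]$ tends to zero with the mesh. By (V2), we may choose
each mesh so small, in terms of the earlier stages, that
\begin{enumerate}
\item[(H3)] $\|\bar v-v_m\|_{L^1}\le c_R|B|/4$ for every zone $B$ of stage $m$ in block $R$.
\end{enumerate}

% ------------------------

\subsection{Construction of the Lagrangian}

Given $(x,v,y,w)$, write $\sigma=\bar q^{\,-1}(x)$ and $s=1+y/2$. Along any admissible
function, $s=t$ for $0\le t\le1$. For each zone, let $\chi_B$ be smooth and supported
in the interior of $B$, with $0\le\chi_B\le1$ and $\chi_B=1$ on $B_2\cup\dots\cup B_7$.
If $B\subset(0,1)$, put
$$
\Pi_B=\chi_B(s)\Bigl[\theta\Bigl(\frac{x-\bar q(s)}b\Bigr)
+b\,\dot P(s)\sin\frac{x-\bar q(s)}b\Bigr].
$$
If $B\subset(k,k+1)$ with $k\ge1$, put
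\begin{multline}
\label{eq:Pi}
\Pi_B=-f_B(s+k)\sin\bigl(v-\bar v(s)\bigr)\\
+\Bigl\{\chi_B(\sigma)\,\theta\bigl(w-\bar w(\sigma)\bigr)
+\mu_B(\sigma)\sin\bigl(w-\bar w(\sigma)\bigr)+\beta_B(\sigma)\Bigr\}.
\end{multline}
Each $\Pi_B$ is smooth on $\R^4$. Let $\Pi^{1}$ be the sum of all the expressions
in braces, and let $\Pi^{2}=\sum_B\Pi_B-\Pi^{1}$. In each of these two sums the
terms have disjoint supports. For large $n_R$ we thus have $|\Pi^{i}|\le3$, and the
first and second derivatives of $\Pi^{i}$ in $(v,w)$ are bounded by an absolute constant.

The sums need not be continuous, so we switch them off at low speed. Let
$\kappa:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/2]$ and to $1$ on
$[1,\infty)$. Put
$$
\lambda_1=1+\frac{P(\sigma)}{4M},\qquad
\lambda_2=\begin{cases}1+P(s)/(4M)&\text{if }s<1,\\ 1&\text{if }s\ge1,\end{cases}
$$
with $P=\infty$ on $E$ and $v/\infty=0$. Our Lagrangian is
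\begin{equation}
\label{eq:L}
L(x,v,y,w)=L_0(v,w)+\sum_{i=1}^2\Bigl[3-\kappa(v/\lambda_i)\bigl(3-\Pi^{i}\bigr)\Bigr].
\end{equation}

\begin{lemma}[Regularity of the Lagrangian]
\label{lem:L}
If $M$ exceeds an absolute constant, \eqref{eq:L} defines a regular problem, and the
eigenvalues of its Hessian in $(v,w)$ lie in $[M,3M]$. Moreover,
$L\ge L_0+\sum_B\Pi_B$, with equality almost everywhere along $\bar q$, and the
momentum of $\bar q$ differs from $P$ by a bounded function.
\end{lemma}

\begin{proof}
The zones accumulate only at $E$, and $P$ is locally constant off $E$ and the
intervals $B_6$. So $\Pi^1$ and $\lambda_1$ are smooth where $\sigma\notin E$.
Near a point with $\sigma\in E$ we have $\kappa(v/\lambda_1)=0$, because $P$ tends to
infinity at $E$.

The terms of $\Pi^2$ are supported where $s$ is the fractional part of a point of a
zone. These fractional parts accumulate only at the points $\{t\}$, $t\in E$, which
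belong to $E\cap(0,1)$ by \eqref{eq:frac}. So $\Pi^2$ and $\lambda_2$ are smooth where
$s\notin E\cap(0,1)$, and $\kappa(v/\lambda_2)=0$ near every other point.
Hence $L\in C^\infty(\R^4)$.

As $\lambda_i\ge1$, the function $L-L_0$ and its first two derivatives in $(v,w)$
are bounded by an absolute constant. This gives the assertion on the Hessian and the
regularity of the problem. With \eqref{eq:load}, it also gives the assertion on the
momentum. The inequality follows from $\Pi^i\le3$. Along $\bar q$ we have
$v\ge\lambda_i$ by \eqref{eq:speed}, so equality holds.
\end{proof}

% ------------------------

\subsection{Proof of minimality}

Let $q$ be admissible with $J[q]\le J[\bar q]$. Put $e=q-\bar q$ and
$e_-(t)=e(t-1)$. We have to show that $e=0$. The convexity of $L_0-Mv^2$, equation
\eqref{eq:load} and Lemma~\ref{lem:L} give
\begin{equation}
\label{eq:start}
0\ge J[q]-J[\bar q]\ge M\int_0^T\dot e^2\,dt+\int_0^T\varphi\,\dot e\,dt
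+\sum_B\int_0^T\bigl(\Pi_B[q]-\Pi_B[\bar q]\bigr)\,dt .
\end{equation}
The series converges absolutely, and its modulus is at most $12T$. Also
$\|\varphi\|_{L^2}\le1+2\sqrt T$. By \eqref{eq:M},
$$
\|\dot e\|_{L^2}\le1,\qquad\|e\|_\infty<d_0\le\tfrac12 .
$$
For $t>1$ we then have $1+q(t-1)/2>1-d_0/2$, so $\Pi^2[q](t)=0$. In other words,
$\Pi^2$ acts only for $t<1$, where $s=t$. Write now $\sigma(t)=\bar q^{\,-1}(q(t))$.
Since $\bar q^{\,-1}$ is $1$-Lipschitz, we have $|\sigma(t)-t|\le|e(t)|$ and
$|\dot\sigma|\le|\dot q|$. By \eqref{eq:speed}, $\sigma\in\mathcal S$.

For a zone $B\subset(k,k+1)$, let $A_B=\{t\in[0,T]:\sigma(t)\in B\}$ and
$$
\Gamma_B=\int_0^T\bigl(\Pi_B[q]-\Pi_B[\bar q]+\varphi_B\,\dot e\bigr)\,dt
+\int_{B-k}\dot e^2\,dt+\int_{A_B\cup B}\bigl(\dot e^2+\dot e_-^2\bigr)\,dt .
$$
Each of the three families of sets $B-k$, $A_B$ and $B$ is disjoint. Hence \eqref{eq:start} implies
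\begin{equation}
\label{eq:split}
0\ge(M-5)\int_0^T\dot e^2\,dt
+\sum_D\Bigl(\int_DP_D\,\dot e\,dt+\sum_{B\text{ zone of }D}\Gamma_B\Bigr).
\end{equation}
Call a zone \emph{locked} if $\sup_B|e|\le|B|$ and $\Gamma_B\ge\int_B\dot P\,e\,dt$.

\begin{lemma}[Alternative for a zone]
\label{lem:zone}
There is $\gamma=\gamma_R>0$, depending only on $R$, $M$ and $T$, with the following
property. If $n_R$ is large enough, every zone $B$ of block $R$ is locked or
satisfies $\Gamma_B\ge\gamma|B|$.
\end{lemma}

\begin{proof}
We first choose $\gamma$ small, and then $\varepsilon$ small in terms of $\gamma$.
We drop the index $B$ from $A_B$, $\chi_B$, $\mu_B$ and $\beta_B$.

Suppose that $k\ge1$, and put
$$
\rho(t)=\dot q(t-1)-\bar w(\sigma(t))=\dot e_-(t)+\bar w(t)-\bar w(\sigma(t)),\qquad t\in A .
$$
Because $|r-\sin r|\le r^2$, the two terms of $\Gamma_B$ containing $f_B$ are
absorbed by $\int_{B-k}\dot e^2$. So $\Gamma_B\ge\mathcal R+\mathcal W$, where
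\begin{align*}
\mathcal R&=\int_{A\cup B}\bigl(\dot e^2+\dot e_-^2\bigr)\,dt
+\int_A\chi(\sigma)\,\theta(\rho)\,dt,\\
\mathcal W&=\int_0^T\bigl(\mu(\sigma)\sin\rho-\mu(t)\,\dot e_-
+\beta(\sigma)-\beta(t)\bigr)\,dt .
\end{align*}
By \eqref{eq:theta},
\begin{equation}
\label{eq:mis}
\int_A\chi(\sigma)\,\theta\bigl(\bar w(t)-\bar w(\sigma(t))\bigr)\,dt\le2\mathcal R .
\end{equation}

\emph{Step 1: the case $\mathcal R\ge2\gamma|B|$.}
We have $\int_A\dot q\,dt=|\bar q(B)|\le C|B|$ and
$\dot q\ge1-|\dot e|\ge\frac12(1-\dot e^2)$. Hence $|A|\le C(|B|+\mathcal R)$.
By \eqref{eq:beta}, $|\mathcal W|\le C\varepsilon(|B|+\mathcal R)\le\mathcal R/2$,
and so $\Gamma_B\ge\gamma|B|$. In the remaining steps $\mathcal R<2\gamma|B|$.

\emph{Step 2: the competitor is close to $\bar q$ on $B$.}
On $B$ we have $w_m=\bar w$, where $m$ is the stage of $B$. Since $1\le v_m\le R+3$,
$$
\bigl(|\dot\sigma|-R-4\bigr)_+\le(|\dot e|-1)_++|\bar v-v_m|\le\dot e^2+|\bar v-v_m| .
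$$
By \eqref{eq:mis} and (H3), the left-hand side of \eqref{eq:label} is at most
$$
3\mathcal R+2\|\bar v-v_m\|_{L^1}<\bigl(6\gamma+\tfrac12c_R\bigr)|B|\le c_R|B| .
$$
Lemma~\ref{lem:label} therefore provides $t\in B^*+\Z$ with $\sigma(t)\in B^*$.
As $|\sigma(t)-t|<1/2$, this $t$ lies in $B^*$, and
$|e(t)|\le|\bar q(B^*)|\le b/20$. The oscillation of $e$ on $B$ is at most
$(|B|\mathcal R)^{1/2}$. For small $\gamma$ we conclude that
\begin{equation}
\label{eq:close}
|\sigma(t)-t|\le|e(t)|\le b/10\qquad\text{on }B .
\end{equation}

\emph{Step 3: a quadratic bound.}
By \eqref{eq:W}, $\dot{\bar w}\ge c/b$ on the middle half of $B_3$. For $t$ in the
middle quarter of $B_3$, the point $\sigma(t)$ lies in the middle half, and so
$|\bar w(t)-\bar w(\sigma(t))|\ge c|e(t)|/b$. By \eqref{eq:mis},
$e^2\le Cb\mathcal R$ at some such $t$. The bound on the oscillation gives
\begin{equation}
\label{eq:quad}
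\sup_Be^2\le Cb\,\mathcal R .
\end{equation}

\emph{Step 4: the zone is locked.}
We first check that $\sigma(t)\notin B_2\cup\dots\cup B_7$ for $t\notin B$. Otherwise,
by \eqref{eq:close}, $\sigma$ would cross half of $B_1$ or half of $B_8$ backwards.
Then $q$ would descend by at least $b/2$ at times belonging to $A$. Where $\dot q<0$
we have $\dot e^2\ge(1+|\dot q|)^2\ge|\dot q|$. Thus $\mathcal R\ge b/2$,
which is false for small $\gamma$.

The integrand of $\mathcal W$ therefore vanishes unless $t$ and $\sigma(t)$ both lie
within $b/10$ of $B_2\cup\dots\cup B_6$. This interval misses $B^*$, so the derivatives
of $\bar v$ and $\bar w$ of order $i\le2$ are bounded on it by $Cb^{-i}$. By Taylor's formula,
$$
\sigma-t=\frac e{\bar v}+O\Bigl(\frac{e^2}b\Bigr),\qquad
\rho=\dot e_--\dot{\bar w}\,\frac e{\bar v}+O\Bigl(\frac{e^2}{b^2}\Bigr).
$$
In view of \eqref{eq:beta}, the integrand of $\mathcal W$ equals
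$$
\bigl(\dot\beta-\mu\,\dot{\bar w}\bigr)\frac e{\bar v}
+O\Bigl(\varepsilon\,\frac{e^2}{b^2}+\varepsilon\,\dot e_-^2\Bigr)
=\dot P\,e+O\Bigl(\varepsilon\,\frac{e^2}{b^2}+\varepsilon\,\dot e_-^2\Bigr).
$$
Now \eqref{eq:quad} gives
$|\mathcal W-\int_B\dot Pe\,dt|\le C\varepsilon\mathcal R\le\mathcal R$. So $B$ is locked.

Suppose finally that $k=0$. Then $\Gamma_B\ge\mathcal R+\mathcal W$ with
$$
\mathcal R=\int_B\bigl(\dot e^2+\chi\,\theta(e/b)\bigr)\,dt,\qquad
\mathcal W=\int_Bb\,\dot P\sin(e/b)\,dt,\qquad|\mathcal W|\le\varepsilon b .
$$
If $\mathcal R\ge2\gamma|B|$, then $\Gamma_B\ge\gamma|B|$. Otherwise
$\theta(e/b)\le\mathcal R/b\le1/2$ at some point of $B_2$. This and the bound on the
oscillation give \eqref{eq:quad}, and hence $\sup_B|e|\le|B|$. Moreover,
$|\mathcal W-\int_B\dot Pe\,dt|\le\varepsilon\sup_Be^2/b\le\mathcal R$. Again $B$ is locked.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char2}]
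Besides the conditions already imposed on $n_R$, we require
$$
8\varepsilon\le\gamma_R,\qquad\frac4{n_R\gamma_R}\le2^{-R}.
$$
None of these conditions involves the meshes, the frequencies or $q$. Thus the
numbers $n_R$ can be fixed before the stages are built.

Let $D$ be a cell of block $R$ with mesh $h$, and let $G_D$ be its term in the
sum \eqref{eq:split}. Let $\ell\le h/2$ be the total length of the zones of $D$ that
are not locked, and put $\Omega=\int_D|\dot e|\,dt$. We claim that
\begin{equation}
\label{eq:cell}
G_D\ge\gamma\ell-\frac{4\varepsilon\ell}h\,(h+\Omega).
\end{equation}
If no zone of $D$ is locked, then $\ell=h/2$, and \eqref{eq:cell} follows from
Lemma~\ref{lem:zone} and $|P_D|\le\varepsilon$. If some zone is locked, then
$\sup_D|e|\le h+\Omega$, and we write
$$
\int_DP_D\,\dot e\,dt=-\sum_{B\text{ zone of }D}\int_B\dot P\,e\,dt .
$$
A locked zone then makes a nonnegative contribution to $G_D$. Any other zone contributes
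at least $\gamma|B|-4\varepsilon|B|(h+\Omega)/h$. This proves \eqref{eq:cell}.

Since $4\varepsilon\le\gamma/2$ and $\Omega^2\le3h\int_D\dot e^2$, we get
$$
G_D\ge\ell\Bigl(\frac\gamma2-\frac{4\varepsilon\Omega}h\Bigr)
\ge-\ell\,\frac{8\varepsilon^2\Omega^2}{\gamma h^2}
\ge-\frac{12\varepsilon^2}\gamma\int_D\dot e^2\,dt .
$$
Almost every point lies in at most $3n_R$ cells of block $R$, and
$36n_R\varepsilon^2/\gamma_R=4/(n_R\gamma_R)\le2^{-R}$. Summing over the blocks in
\eqref{eq:split}, we arrive at
$$
0\ge(M-6)\int_0^T\dot e^2\,dt .
$$
Thus $e=0$, and $\bar q$ is the unique minimizer. Its singular set is $E$ by
\eqref{eq:speed}, and the other assertions follow from Lemma~\ref{lem:L}.
\end{proof}

\begin{remark}
Corollaries~\ref{cor:null} and \ref{cor:nec} apply to every minimizer of a regular problem, whereas
our constructions require $E$ to avoid the finite set $(\Z\cap[0,T])\cup\{T\}$.
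We do not characterize the singular sets that meet this finite set, nor those of
the higher-order problems considered in \cite{FOT}.
\end{remark}

% ------------------------

\end{document}
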